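# Separation Rates for Checking a Regression Model on an Arbitrary Compact Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression model is to be checked on a compact set $\mathcal I\subset\mathbb R^d$ only, with lack of fit measured in $L_2(G)$ for a possibly singular measure $G$. The departure from the model has Hölder smoothness $t$ under the null hypothesis and $s\ge t$ under the alternative. The errors have bounded conditional variance, and the design is known up to a bounded factor. For $s\le1$ we determine the minimax separation rate, up to constants, for every design and every $\mathcal I$. This covers every $G$ if the model is a single function, and every nonatomic $G$ if it is a regular parametric family.

Two consequences hold for all $s$ when the design density is smooth and bounded below on a cube around $\mathcal I$. For $t=s$, the classical rate is attainable exactly when $G$ has a density in $L_{(4s+d)/(2s+d)}$. On Ahlfors regular sets, with $t>0$, the rate has two regimes and is attained by multiplying two smoothers with different window widths.

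## 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, and let $\mu(x)=E(Y|X=x)$. Koul and Ni (2004) test

$$H_0:\ \mu=m_\theta\ \text{ on }\mathcal I,\ \text{ for some }\theta\in\Theta,$$

by minimizing the $L_2(G)$ norm of kernel smoothed residuals. Their formulation admits any compact $\mathcal I$ and a general integrating measure $G$. Their limit theory is narrower in three respects:

- $G$ has a continuous Lebesgue density.
- The design has a density bounded below on $\mathcal I$.
- The proofs treat the residuals as centered at all design points within one window of $\mathcal I$, although $H_0$ says nothing about points outside $\mathcal I$.

This excludes, for example, checking a model along a curve or a surface. The present paper determines what any test can achieve once these restrictions are removed.

Write $\mu=m_\theta+\delta$. Under the null hypothesis, $\delta$ vanishes on $\mathcal I$ and has smoothness $t\ge0$. The value $t=0$ means that $\delta$ is merely bounded outside $\mathcal I$. Under the alternative, $\delta$ has smoothness $s\ge t$, $s>0$. The design is comparable to a given measure $\nu$.

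To state the rate, let $\mathcal I\subset[0,1)^d$ and let $G$ be a probability measure on $\mathcal I$. Let $\mathcal D$ be the family of half-open dyadic subcubes of $[0,1)^d$, including that cube. Distances are taken in the maximum norm, and $E(r):=\{x:\operatorname{dist}(x,E)\le r\}$. For $Q\in\mathcal D$ of side $h_Q$, put $w_Q:=h_Q^{s/t}$, with $w_Q:=0$ if $t=0$. Define

$$Q^*:=Q(2h_Q),\qquad Q^\circ:=Q^*\cap\mathcal I(w_Q),\qquad J_Q:=n\nu(Q^\circ)\min\{1,\,nh_Q^{2s}\nu(Q^*)\},\tag{1.1}$$

$$S(\rho):=\sum_{Q:\ G(Q)>\rho^2J_Q}h_Q^{2s}G(Q),\qquad \rho_n:=\min\{\rho>0:S(\rho)\le\rho^2\}.\tag{1.2}$$

Under the assumptions of Section 2, no test uniformly detects alternatives at a small multiple of $\rho_n$ from the model, provided the model is a single function or $G$ is nonatomic (Theorem 3.1). A large multiple can be detected if $s\le1$, and also if $t=s$ and the design is smooth (Theorem 4.1). No logarithmic factor is lost. For a single function, the constants do not depend on $n$, $\nu$, $G$ or $\mathcal I$.

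Two consequences hold for every $s>0$ when the design density is smooth and bounded below on a cube around $\mathcal I$. First, for $t=s$, $\rho_n$ has the classical order $n^{-2s/(4s+d)}$ if and only if $G$ has a density in $L_{(4s+d)/(2s+d)}$. This is exactly how far the density assumption on $G$ can be relaxed without slowing the rate. Second, if $t>0$ and $G$ is Ahlfors regular of dimension $d_0$ with support $\mathcal I$, then

$$\rho_n\asymp n^{-1/\kappa},\qquad \kappa=2+\max\Big\{\frac{d-d_0}{t},\ \frac{d-d_0}{2t}+\frac d{2s}\Big\}.\tag{1.3}$$

For $d_0<d$, extra smoothness of the alternative therefore helps up to $s=td/(d-d_0)$ and no further.

The factor $\nu(Q^*)$ in (1.1) counts observations about which the null hypothesis may say nothing. They still matter, because they reveal the sign of a departure, which observations close to $\mathcal I$ can then confirm. Accordingly, our statistic integrates the product of two different smoothers. Example 5.1 shows that, even for $t=0$, discarding the observations outside $\mathcal I$ can cost a power of $n$.

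The classical rate and the use of random signs in lower bounds are due to Ingster; see Ingster and Suslina (2003). For regression see Guerre and Lavergne (2002) and Ingster and Sapatinas (2009). The closest formulation is that of Comminges and Dalalyan (2013), who test whether a quadratic functional of the regression function vanishes. Their functional is diagonal in the basis defining the smoothness class, and one class serves both hypotheses. Neither property is available here.

Kankanala and Zinde-Walsh (2024) give limit theory for kernel tests under singular designs. Chen and Gao (2025) obtain the rate $n^{-t/(2t+d-d_0)}$ for estimating integrals over submanifolds, which is the first term in (1.3). For $d_0=0$, the absence of $s$ from (1.3) is the nonadaptivity phenomenon of Low (1997). Estimation in $L_2(G)$ under a different design is studied by Kpotufe and Martinet (2021) and Zamolodtchikov (2026). In density testing, rates depending on the individual null density appear in Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021). These authors also let the resolution vary in space, an idea that goes back in approximation theory to Birman and Solomjak (1967). We know of no earlier version of (1.2), or of (1.3) for $0<d_0<d$ and $t<s$.

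Section 2 lists the assumptions. The lower and upper bounds are proved in Sections 3 and 4, and Section 5 evaluates the rate.

## 2 Assumptions

For $s>0$ let $k=\lceil s\rceil-1$. Let $\|u\|_{(s)}$ be the sum of the supremum norms on $\mathbb R^d$ of the partial derivatives of $u$ of orders $0,\dots,k$, and of the $(s-k)$-Hölder constants of those of order $k$. Let $\|u\|_{(0)}=\sup|u|$. The norm and inner product of $L_2(G)$ are $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle$. Fix $L\ge1$, $n\ge3$, and an arbitrary probability measure $\nu$ on $\mathbb R^d$.

The conditions on the errors and the design are as follows.

**(e)** $\operatorname{Var}(Y|X)\le L$ almost surely. The error law is otherwise unknown.

**(f1)** $X$ has an unknown density $f$ with respect to $\nu$, and $L^{-1}\le f\le L$.

**(f2)** $\nu$ is uniform on $[-2,3]^d$, and $f$ has an extension with $\|f\|_{(s)}\le L$.

The conditions on the model are as follows.

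**(m1)** $\Theta\subset\mathbb R^q$ is compact, $\|m_\theta\|_{(s)}\le L$, and $\sup|m_\theta-m_{\theta'}|\le L|\theta-\theta'|^\beta$ for some $\beta>0$.

**(m2)** The functions $\Delta/\|\Delta\|_G$, where $\Delta=m_\theta-m_{\theta'}$ and $\|\Delta\|_G>0$, form a relatively compact subset of $L_2(G)$.

Condition (m2) holds for models linear in $\theta$. It also holds if $\theta\mapsto m_\theta\in L_2(G)$ is injective and continuously differentiable near $\Theta$, with $\int\dot m_\theta\dot m_\theta^T\,dG$ nonsingular. It provides an orthogonal projection $\Pi$ of finite rank in $L_2(G)$ such that

$$\|\Delta-\Pi\Delta\|_G\le(4L^2)^{-1}\|\Delta\|_G\quad\text{for all }\Delta=m_\theta-m_{\theta'}.\tag{2.1}$$

Let $\{\gamma_l\}$ be an orthonormal basis of its range. If $\Theta$ is a single point, take $\Pi=0$.

Conditions (e), (f1), (m1) and (m2) are always in force. Condition (f2) is imposed only where stated. Among the laws satisfying the conditions in force, define:

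- $\mathcal P_0$: some version of $\mu$ equals $m_\theta+\delta$, with $\|\delta\|_{(t)}\le L$ and $\delta=0$ on $\mathcal I$.
- $\mathcal P_1(r)$: some version of $\mu$ equals $m_\theta+\delta$, with $\|\delta\|_{(s)}\le L$ and $\inf_{\theta'}\|\mu-m_{\theta'}\|_G\ge r$.

The minimax risk over tests $\psi$ is

$$\mathcal R_n(r):=\inf_\psi\Big\{\sup_{\mathcal P_0}E\psi+\sup_{\mathcal P_1(r)}E(1-\psi)\Big\},$$

where an empty supremum is zero.

Fix $\alpha\in(0,1)$. In Sections 3 and 4, the positive constants $c,C$ depend only on $d,s,t,L,\alpha$ if $\Theta$ is a single point. Otherwise they may also depend on the model and on $G$.

Given $\rho$, call $Q$ *bad* if $G(Q)>\rho^2J_Q$, and *good* otherwise. The function $S$ is bounded, nonincreasing and right continuous, with $S(0+)>0$. Hence the minimum in (1.2) exists, and $S(\rho)\le\rho^2$ exactly when $\rho\ge\rho_n$.

## 3 Lower bound for the separation distance

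The result of this section holds for all $0\le t\le s$, all $\nu$ and all $\mathcal I$.

**Theorem 3.1** *Suppose that $\Theta$ is a single point or that $G$ is nonatomic. Then $\mathcal R_n(c\rho_n)\ge1-\alpha$. This remains true if $f\equiv1$ is known.*

The proof uses two lemmas. The first is a form of Whitney's decomposition; compare Stein (1970, Chapter VI).

**Lemma 3.1** *Let $\ell:\mathbb R^d\to(-\infty,1]$ have Lipschitz constant at most $1/8$. Let $\mathcal W$ consist of the maximal cubes $R\in\mathcal D$ with $h_R\le\inf_R\ell$. These cubes are disjoint and cover $\{\ell>0\}\cap[0,1)^d$. Moreover, $3h_R/4\le\ell\le3h_R$ on $R^*$, and each $R^*$ meets at most $C$ of the others.*

**Proof.** Disjointness follows from maximality, and the covering property from continuity. On $R^*$ we have $\ell\ge h_R-2h_R/8$. If $h_R<1$, the parent of $R$ contains a point where $\ell<2h_R$. That point is within $4h_R$ of every point of $R^*$, which gives the upper bound. If $h_R=1$, the upper bound is trivial. Intersecting sets $R^*$ therefore have comparable sides, and the last claim follows. □

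**Lemma 3.2** *Let $\xi$ be a uniform random sign. Let $P_a$ be the law of $(Z_1,\dots,Z_N)\in\{-1,1\}^N$ when, given $\xi$, the $Z_i$ are independent with means $\xi a_i$. Suppose $0\le b_i\le a_i\le\epsilon\le1/2$, with $a_i\ne b_i$ for at most $N^\circ\le N$ indices. Then the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(P_a,P_b)\le C\epsilon^2N^\circ\min\{1,\epsilon^2(N-1)\}.$$

**Proof.** By convexity, and because KL is at most the $\chi^2$ divergence,

$$\mathrm{KL}(P_a,P_b)\le\sum_i\frac{(a_i-b_i)^2}{1-b_i^2}\le\frac43\epsilon^2N^\circ.$$

It remains to treat the case $\epsilon^2(N-1)\le1$. Write $b_D=\prod_{i\in D}b_i$. The density of $P_b$ with respect to the uniform law is

$$\frac12\prod_i(1+b_iz_i)+\frac12\prod_i(1-b_iz_i)=\sum_{|D|\text{ even}}b_Dz_D.$$

By the arithmetic–geometric mean inequality, it is at least $\prod_i(1-b_i^2)^{1/2}\ge c$. The $\chi^2$ divergence is thus at most $C\sum_{|D|\text{ even}}(a_D-b_D)^2$. A set $D$ contributes only if it contains an index with $a_i\neq b_i$ and at least one more index. The sum is therefore at most $N^\circ(N-1)\epsilon^4(1+\epsilon^2)^N$, and $(1+\epsilon^2)^N\le C$. □

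**Proof of Theorem 3.1.** Put $\rho=\rho_n/2$. Since $S(\rho)>\rho^2$, there is a finite family $\mathcal F$ of bad cubes with

$$\Sigma:=\sum_{Q\in\mathcal F}h_Q^{2s}G(Q)>\rho^2.$$

We first replace $\mathcal F$ by a well separated family. For a constant $\eta\le1/8$ to be chosen, apply Lemma 3.1 to

$$\ell(y)=\eta\max_{Q\in\mathcal F}\{h_Q-\operatorname{dist}(y,Q)\}.$$

A point of $Q\in\mathcal F$ lies in a cube $R\in\mathcal W$ with $3h_R\ge\eta h_Q$. Thus only finitely many cubes of $\mathcal W$ meet $\bigcup\mathcal F$. For each $y$, the sum of $h_Q^{2s}$ over $Q\in\mathcal F$ containing $y$ is at most $C$ times its largest term. These cubes $R$ consequently satisfy $\sum h_R^{2s}G(R)\ge c\eta^{2s}\Sigma$.

By Lemma 3.1 they split into at most $C$ classes, within each of which the sets $R^*$ are disjoint. One class $\mathcal V$ satisfies

$$\sum_{R\in\mathcal V}h_R^{2s}G(R)\ge c\eta^{2s}\Sigma.\tag{3.1}$$

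Assign to $R\in\mathcal V$ a cube $Q\in\mathcal F$ attaining the maximum in $\ell(y)$ at some $y\in R$. Then $h_R\le h_Q/8$ and $\operatorname{dist}(y,Q)\le h_Q$, so $R^*\subset Q^*$ and $R^\circ\subset Q^\circ$. The sets $R^\circ$ are disjoint, and the cubes of $\mathcal F$ are bad. Hence

$$\sum_{R\in\mathcal V}h_R^{2s}J_R\le\sum_{Q\in\mathcal F}h_Q^{2s}J_Q\le\Sigma/\rho^2.\tag{3.2}$$

Next we construct a prior on each hypothesis. For $R\in\mathcal V$, take a smooth $\phi_R$ with values in $[0,1]$, equal to 1 on $R$ and supported in $R(h_R)$, whose derivatives of order $k$ are $O(h_R^{-k})$.

If $t>0$, take a smooth $\chi_R$ with values in $[0,1]$, equal to 1 on $\mathcal I$ and supported in $\mathcal I(w_R)$, whose derivatives of order $k$ are $O(w_R^{-k})$. Mollifying the indicator of $\mathcal I(w_R/2)$ gives such a function, with constants independent of $\mathcal I$. If $t=0$, let $\chi_R$ be the indicator of $\mathcal I$.

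With independent uniform signs $\xi_R$ and $\lambda^2=c_0\rho^2/\Sigma<c_0$, put

$$\delta_\xi=\lambda\sum_{R\in\mathcal V}\xi_Rh_R^s\phi_R,\qquad \delta^0_\xi=\lambda\sum_{R\in\mathcal V}\xi_Rh_R^s\phi_R(1-\chi_R).$$

The summands have disjoint supports. For $t>0$ we have $w_R\le h_R\le1$ and $h_R^s=w_R^t$. It follows that $\|\delta_\xi\|_{(s)}+\|\delta_\xi^0\|_{(t)}\le C\lambda$, which is also clear for $t=0$. Choose $c_0$ so small that this bound and $\lambda$ are at most $1/2$.

Fix $\theta_0\in\Theta$. Let $X\sim\nu$, and let $Y-m_{\theta_0}(X)\in\{-1,1\}$ have conditional mean $\delta_\xi(X)$ or $\delta^0_\xi(X)$. The second law belongs to $\mathcal P_0$. Let $\bar P_1$ and $\bar P_0$ be the respective laws of the sample, averaged over $\xi$.

Given the design points, the responses in different sets $R^*$ are independent under both mixtures. Outside these sets the two laws agree. If $N$ and $N^\circ$ count the design points in $R^*$ and $R^\circ$, then

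$$EN^\circ=n\nu(R^\circ),\qquad EN^\circ(N-1)\le n^2\nu(R^\circ)\nu(R^*).$$

Lemma 3.2 with $\epsilon=\lambda h_R^s$, followed by (3.2), gives

$$\mathrm{KL}(\bar P_1,\bar P_0)\le C\lambda^2\sum_{R\in\mathcal V}h_R^{2s}J_R\le Cc_0.$$

By Pinsker's inequality, the total variation distance is at most $\alpha/2$ for small $c_0$.

It remains to bound the distance from the model. The norm $\|\delta_\xi\|_G$ does not depend on $\xi$, and by (3.1) its square is at least $cc_0\eta^{2s}\rho^2$. If $\Theta$ is a single point, the choice $\eta=1/8$ finishes the proof.

Otherwise, the Cauchy–Schwarz inequality gives

$$E_\xi\|\Pi\delta_\xi\|_G^2=\lambda^2\sum_{R,l}h_R^{2s}\langle\phi_R,\gamma_l\rangle^2\le\|\delta_\xi\|_G^2\,\max_{R\in\mathcal V}\int_{R^*}\sum_l\gamma_l^2\,dG.$$

Each $R^*$ has diameter at most $5\eta$. Since $G$ is nonatomic, we may fix $\eta$, depending only on $G$, $\Pi$ and $\alpha$, so that the maximum is at most $\alpha/32$. With probability at least $1-\alpha/2$ we then have $\|\Pi\delta_\xi\|_G\le\|\delta_\xi\|_G/4$.

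On this event, (2.1) yields $|\langle\delta_\xi,\Delta\rangle|\le\|\delta_\xi\|_G\|\Delta\|_G/2$ for every $\Delta=m_\theta-m_{\theta_0}$. Hence $\|\delta_\xi-\Delta\|_G^2\ge\frac34\|\delta_\xi\|_G^2$, and the first law belongs to $\mathcal P_1(c\rho_n)$. The two maximal error probabilities of any test thus sum to at least $1-\alpha/2-\alpha/2$. □

## 4 A test attaining the lower bound

This section proves the following converse, in which $G$ may have atoms.

**Theorem 4.1** *Suppose that either (a) $s\le1$, or (b) $t=s$ and (f2) holds. Then $\mathcal R_n(C\rho_n)\le\alpha$.*

The test uses two bounded measurable kernels $A,B$ on $\mathcal I\times\mathbb R^d$. We also view them as operators from $L_2(\nu)$ to $L_2(G)$, so that $Au(x)=\int A(x,z)u(z)\,d\nu(z)$. Adjoints are written $A^*,B^*$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$.

Split the sample into three groups of size $n'=\lfloor n/3\rfloor$. For $k=0,1,2$, put

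$$\hat A_k(x,\theta)=\frac1{n'}\sum_{i\in\text{group }k}A(x,X_i)\{Y_i-m_\theta(X_i)\},$$

and define $\hat B_k$ likewise. Let $\hat\theta$ be a measurable minimizer of $\|\Pi\hat B_0(\cdot,\theta)\|_G$, and let

$$T=\int\hat A_1(x,\hat\theta)\hat B_2(x,\hat\theta)\,dG(x),\qquad T'=\int\hat A_1(x,\hat\theta)\hat A_2(x,\hat\theta)\,dG(x).$$

The test rejects when

$$T>C_1\rho\,(|T'|+\rho^2)^{1/2}.\tag{4.1}$$

The critical value is random because $\hat A_1$ need not be small under the null hypothesis.

**Lemma 4.1** *Let $\rho>0$ and $M<\infty$. Suppose that*

$$\max\{\|A\|^2,\ \|B\|^2,\ \|A^*A\|_{HS},\ \|B^*A\|_{HS}\}\le Mn\rho^2.\tag{4.2}$$

*Suppose also that for every admissible $f$ there are functions $f_A,f_B$ with values in $[L^{-1},L]$ such that*

$$\|A(f\delta)-f_A\delta\|_G+\|B(f\delta)-f_B\delta\|_G\le M\rho\quad\text{if }\|\delta\|_{(s)}\le3L,\tag{4.3}$$

$$\|B(f\delta)\|_G\le M\rho\quad\text{if }\|\delta\|_{(t)}\le L\text{ and }\delta=0\text{ on }\mathcal I.\tag{4.4}$$

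*Then there are constants $C_1,C_2$, depending additionally on $M$, such that the test (4.1) has risk at most $\alpha$ against $\mathcal P_1(C_2\rho)$.*

**Proof.** Condition on group 0, and put $\delta=\mu-m_{\hat\theta}$ and $u=f\delta$. The residual $Y-m_{\hat\theta}(X)$ has conditional second moment at most $C$. The statistic $T$ is a two-sample $U$-statistic with mean $\langle Au,Bu\rangle$. Its Hoeffding decomposition and (4.2) give

$$\begin{aligned}\operatorname{Var}T&\le C\big\{n^{-2}\|B^*A\|_{HS}^2+n^{-1}\|B^*Au\|^2_{L_2(\nu)}+n^{-1}\|A^*Bu\|^2_{L_2(\nu)}\big\}\\&\le C\rho^2\{\rho^2+\|Au\|_G^2+\|Bu\|_G^2\}.\end{aligned}$$

The same holds for $T'$, with $A$ in place of $B$. Let $D=\rho+\|Au\|_G$. By Chebyshev's inequality, with probability at least $1-\alpha/4$,

$$|T-\langle Au,Bu\rangle|\le C\rho(D+\|Bu\|_G),\qquad \big|T'-\|Au\|_G^2\big|\le C\rho D.\tag{4.5}$$

The second inequality implies

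$$cD^2\le|T'|+\rho^2\le CD^2.\tag{4.6}$$

Consider a null law, with $\mu=m_{\theta_0}+\delta_0$. Define

$$Z=\sup_\theta\big\|\Pi\{\hat B_0(\cdot,\theta)-B(f(\mu-m_\theta))\}\big\|_G.$$

The $l$th coordinate inside the norm is a centered average of $k_l(X_i)\{Y_i-m_\theta(X_i)\}$, where $k_l=B^*\gamma_l$. By (4.2), $v_l^2:=Ek_l^2(X)\le Cn\rho^2$.

We use the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35). For a class whose envelope has $L_2$ norm $v$, the expected supremum of the absolute centered averages of $n'$ observations is at most

$$C(n')^{-1/2}\int_0^v\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon,$$

where $N_{[\,]}$ is the $L_2$ bracketing number. By (m1), the class $\{k_lm_\theta\}$ has envelope $L|k_l|$, and $N_{[\,]}(\epsilon v_l)\le C\epsilon^{-q/\beta}$ for $0<\epsilon\le L$. The term involving $Y_i$ is bounded through its variance. Thus $EZ\le C\rho$.

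Put $\Delta=m_{\theta_0}-m_{\hat\theta}$. The definition of $\hat\theta$ gives

$$\|\Pi B(f(\delta_0+\Delta))\|_G\le\|\Pi B(f\delta_0)\|_G+2Z.$$

By (4.3) and (4.4), $\|\Pi(f_B\Delta)\|_G\le3M\rho+2Z$. On the other hand, (2.1) gives

$$\|\Pi(f_B\Delta)\|_G\|\Delta\|_G\ge\langle f_B\Delta,\Pi\Delta\rangle\ge\frac3{4L}\|\Delta\|_G^2.$$

So $\|\Delta\|_G\le C\rho$ with probability at least $1-\alpha/4$. In that case $\|Bu\|_G\le C\rho$, by (4.3) and (4.4), and (4.5) gives $T\le C\rho D$. By (4.6), a large $C_1$ makes the rejection probability at most $\alpha/2$.

Now consider a law in $\mathcal P_1(C_2\rho)$, with $C_2\ge1$. Whatever the value of $\hat\theta$, we have $\|\delta\|_{(s)}\le3L$ and $\|\delta\|_G\ge C_2\rho$. On the event (4.5), condition (4.3) gives

$$D\le C\|\delta\|_G,\qquad T\ge L^{-2}\|\delta\|_G^2-C\rho\|\delta\|_G.$$

For large $C_2$, these bounds and (4.6) imply (4.1). □

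We now choose the kernels, taking $\rho=\rho_n$. If $\rho\ge1$, then $\mathcal P_1(2L\rho)$ is empty and Theorem 4.1 is trivial. So assume $\rho<1$. The cube $[0,1)^d$ is then good, because $S(\rho)<1$.

Fix a dyadic $h_0$ with $h_0^s\le\rho$. For $x\in\mathcal I$, let $Q_x$ be the smallest dyadic cube containing $x$, of side at least $h_0$, which is good and has only good ancestors. Write $h(x)$ for its side. Either $h(x)=h_0$, or the child of $Q_x$ containing $x$ is bad. Therefore

$$\int h(x)^{2s}dG(x)\le\rho^2+4^sS(\rho)\le C\rho^2.\tag{4.7}$$

Put $g_Q=G\{x:Q_x=Q\}$, and call $Q$ *active* if $g_Q>0$. There are finitely many active cubes. Define

$$U_Q=Q(9h_Q),\qquad V_Q=U_Q\cap\mathcal I(w_Q).$$

An active cube satisfies

$$0<g_Q\le\rho^2J_Q\le n^2\rho^2h_Q^{2s}\nu(U_Q)\nu(V_Q).\tag{4.8}$$

When $Q=Q_x$ is active, set

$$A(x,z)=\frac{1_{U_Q}(z)}{\nu(U_Q)},\qquad B(x,z)=\frac{1_{V_Q}(z)}{\nu(V_Q)}.\tag{4.9}$$

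Set both kernels to zero on the remaining $G$-null set of points $x$.

**Lemma 4.2** *For every $s>0$, the kernels (4.9) satisfy $\|A^*A\|_{HS}+\|B^*A\|_{HS}\le Cn\rho^2$.*

**Lemma 4.3** *For every $s>0$, they also satisfy $\|A\|^2+\|B\|^2\le Cn\rho^2$.*

**Proof of Lemma 4.2.** By Fubini's theorem, with sums over active cubes,

$$\|B^*A\|_{HS}^2=\sum_{Q,R}g_Qg_R\,\frac{\nu(U_Q\cap U_R)}{\nu(U_Q)\nu(U_R)}\,\frac{\nu(V_Q\cap V_R)}{\nu(V_Q)\nu(V_R)}.$$

By symmetry, restricting to $h_R\le h_Q$ loses at most a factor 2. Apply (4.8) to $g_R$, and use $\nu(V_Q\cap V_R)\le\nu(V_Q)$. This gives the bound

$$2n^2\rho^2\sum_Qg_Q\sum_{R:\,h_R\le h_Q}h_R^{2s}\frac{\nu(U_Q\cap U_R)}{\nu(U_Q)}.$$

The sets $U_R$ of any one size have bounded overlap, so the inner sum is at most $Ch_Q^{2s}$. By (4.7), the total is at most $Cn^2\rho^4$. The argument for $A^*A$ is the same, since (4.8) also holds with $U_Q$ in place of $V_Q$. □

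**Proof of Lemma 4.3.** Summing over sizes would lose a logarithm here. Instead we prove the weak type inequality

$$G\{|Bu|>\lambda\}\le Cn\rho^2\lambda^{-1}\int|u|\,d\nu,\qquad\lambda>0.\tag{4.10}$$

Let $\mathcal F$ be the family of active cubes with $\int_{V_Q}|u|\,d\nu>\lambda\nu(V_Q)$, and assume it is nonempty. The left side of (4.10) is at most $G(\bigcup\mathcal F)$. Apply Lemma 3.1 to

$$\ell(y)=\max_{Q\in\mathcal F}\{h_Q-\operatorname{dist}(y,Q)/8\}.$$

Each $Q\in\mathcal F$ lies in a cube $R\in\mathcal W$. This cube is $Q$ or an ancestor of $Q$, so it is good and $G(R)\le n\rho^2\nu(R^\circ)$.

For such an $R$, pick $y\in R$ and $Q'\in\mathcal F$ with $h_R\le h_{Q'}-\operatorname{dist}(y,Q')/8$. Every point of $R^*$ is within $8(h_{Q'}-h_R)+3h_R\le8h_{Q'}$ of $Q'$. Also $w_R\le w_{Q'}$. Hence $R^\circ$ is contained in

$$\Omega:=\bigcup_{Q\in\mathcal F}\big(Q(8h_Q)\cap\mathcal I(w_Q)\big).$$

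Since the sets $R^\circ$ have bounded overlap,

$$G\big(\textstyle\bigcup\mathcal F\big)\le Cn\rho^2\nu(\Omega).\tag{4.11}$$

To bound $\nu(\Omega)$ we use a selection argument of Besicovitch–Morse type; compare Morse (1947). Go through $\mathcal F$ in order of nonincreasing side. Keep $Q$ if some point $y_Q\in Q(8h_Q)$ lies in none of the sets $U_{Q'}$ of the cubes already kept. Every $Q(8h_Q)$, $Q\in\mathcal F$, is then covered by kept sets $U_{Q'}$ with $w_{Q'}\ge w_Q$. So the kept sets $V_{Q'}$ cover $\Omega$.

The kept sets have bounded overlap. To see this, fix $z$, and for each kept $Q$ with $z\in U_Q$ put $v_Q=(y_Q-z)/h_Q$. Then $|v_Q|\le19$. Suppose two such cubes satisfy $|v_Q-v_{Q'}|\le1$, with $Q$ kept first. The point $z+h_Qv_{Q'}$ is within $h_Q$ of $y_Q$, so it belongs to $U_Q$. By convexity, $y_{Q'}=z+h_{Q'}v_{Q'}$ also belongs to $U_Q$, a contradiction. The vectors $v_Q$ are thus 1-separated, and there are at most $C$ of them.

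It follows that

$$\nu(\Omega)\le\sum_{Q\text{ kept}}\nu(V_Q)\le C\lambda^{-1}\int|u|\,d\nu.$$

Together with (4.11), this proves (4.10).

Since $B$ does not increase the supremum norm, applying (4.10) to $u1_{\{|u|>\lambda\}}$ gives

$$G\{|Bu|>2\lambda\}\le Cn\rho^2\lambda^{-1}\int_{|u|>\lambda}|u|\,d\nu.$$

Integration against $8\lambda\,d\lambda$ yields $\|Bu\|_G^2\le Cn\rho^2\int u^2d\nu$. For $A$, repeat the argument with $U_Q$ in place of $V_Q$, omitting $\mathcal I(w_Q)$ from the definition of $\Omega$. □

**Proof of Theorem 4.1.** In case (a), use the kernels (4.9). Lemmas 4.2 and 4.3 give (4.2). Take $f_A=Af$ and $f_B=Bf$. If $\|\delta\|_{(s)}\le3L$, then $|\delta(z)-\delta(x)|\le Ch(x)^s$ for $z\in U_{Q_x}$. So (4.3) follows from (4.7).

A function $\delta$ as in (4.4) satisfies $|\delta|\le Lw_Q^t=Lh_Q^s$ on $V_Q$ if $t>0$, and vanishes there if $t=0$. Thus (4.4) also follows from (4.7), and Lemma 4.1 applies.

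In case (b), let $K$ be bounded and supported in $[-1,1]^d$, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $K_h=h^{-d}K(\cdot/h)$, and take

$$A(x,z)=B(x,z)=5^dK_{h(x)}(x-z).$$

For $G$-almost every $x$, this kernel is bounded in absolute value by $C$ times the first kernel in (4.9). Hence (4.2) holds. If $\|\delta\|_{(s)}\le3L$, then $\|f\delta\|_{(s)}\le C$, and Taylor's formula gives $|A(f\delta)(x)-f(x)\delta(x)|\le Ch(x)^s$. By (4.7), this proves (4.3) and (4.4) with $f_A=f_B=f$. □

**Remark 4.1** *Scope of the upper bound.* The test uses $s,t,L$ and $\nu$, and its critical value comes from moment bounds rather than a limit law.

Some restriction is necessary when $s>1$. Let $d=1$, $m\equiv0$ and $\mathcal I=\{0,x\}$, and let $\nu$ and $G$ be unit masses at $0$ and $x$, respectively. Then $\rho_n\le C(x^s+n^{-1/2})$. Yet a smooth $\delta$ with $\delta(0)=0$ and $\delta(x)=cx$ cannot be detected. Letting $x\to0$ with $n\ge x^{-2s}$ shows that part (a), with its uniform constant, fails for $s>1$. We do not determine the general rate in that range.

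## 5 Evaluation of the rate

In this section constants may depend on everything except $n$. Call $G$ *$d_0$-regular* if every ball of radius $h\le1$ centered in its support has mass $\asymp h^{d_0}$.

**Lemma 5.1** *Let $G$ be $d_0$-regular. Suppose that $\nu(Q^*)\asymp h_Q^{d_1}$ and $\nu(Q^\circ)\asymp h_Q^{d_2}$ for cubes meeting its support, where $d_1\ge0$ and $d_2\ge d_0$. Then $\rho_n\asymp h_n^s$, where*

$$h_n=n^{-1/(2s+e)},\qquad e=\max\{d_2-d_0,\ (d_1+d_2-d_0)/2\}.$$

**Proof.** For such a cube of side $h$,

$$h^{-d_0}J_Q\asymp nh^{d_2-d_0}\min\{1,nh^{2s+d_1}\}.$$

The right side is nondecreasing in $h$ and equals $h_n^{-2s}$ at $h=h_n$. Since $G(Q)\le Ch^{d_0}$, no cube of side at least $h_n$ is bad when $\rho$ is a large multiple of $h_n^s$. Then $S(\rho)\le Ch_n^{2s}\le\rho^2$.

Conversely, fix a dyadic $h\asymp h_n$. At most $Ch^{-d_0}$ cubes of this side meet the support. If $\rho$ is a small multiple of $h_n^s$, the good ones have total mass at most $1/2$. Then $S(\rho)\ge h^{2s}/2>\rho^2$. □

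**Corollary 5.1** *Assume (f2) and $0<t\le s$. Let $G$ be $d_0$-regular with support $\mathcal I$, where $d_0>0$ or $\Theta$ is a single point. Then (1.3) holds, and*

$$\mathcal R_n(cn^{-1/\kappa})\ge1-\alpha,\qquad \mathcal R_n(Cn^{-1/\kappa})\le\alpha.$$

**Proof.** By regularity, the part of $\mathcal I$ in a ball of radius $\asymp h$ centered in $\mathcal I$ has covering and packing numbers $\asymp(h/w)^{d_0}$ at scale $w\le h$. So $\nu(Q^\circ)\asymp h_Q^{d_0}w_Q^{d-d_0}$ for cubes meeting $\mathcal I$. Lemma 5.1 applies with $d_1=d$ and $d_2=d_0+(d-d_0)s/t$, and gives (1.3). Theorem 3.1 gives the lower bound.

For the upper bound, put $h=h_n$, $w=h^{s/t}$ and $\rho=h^s$. With $K$ as in Section 4, take

$$A(x,z)=5^dK_h(x-z),\qquad B(x,z)=5^dK_w(x-z).$$

Taylor's formula gives (4.3) and (4.4), with $f_A=f_B=f$. The Cauchy–Schwarz inequality gives

$$\|B\|^2\le\sup_x\int|B(x,z)|\,d\nu(z)\cdot\sup_z\int|B(x,z)|\,dG(x)\le Cw^{d_0-d}=Ch^{d_0-d_2}.$$

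Likewise $\|A\|^2\le Ch^{d_0-d}\le Ch^{d_0-d_2}$. Since $\|A\|_{HS}^2\le Ch^{-d}$, both Hilbert–Schmidt norms in (4.2) are at most $Ch^{-(d+d_2-d_0)/2}$. As $n\rho^2=h^{-e}$, condition (4.2) holds, and Lemma 4.1 applies. □

The next result places no regularity condition on $G$. In its setting, Theorems 3.1 and 4.1 show that $\rho_n$ is the minimax rate whenever $G$ is nonatomic or $\Theta$ is a single point.

**Corollary 5.2** *Assume (f2) and $t=s$. Put $p_0=(4s+d)/(2s+d)$ and $\epsilon_n=n^{-2s/(4s+d)}$.*

*(a) If $G$ has a Lebesgue density in $L_{p_0}$, then $\rho_n\asymp\epsilon_n$. Otherwise $\rho_n/\epsilon_n\to\infty$.*

*(b) For every $G$,*

$$\limsup_{n\to\infty}\frac{\log\rho_n}{\log n}=\frac1{p_*}-1,\qquad p_*:=\sup\Big\{p\ge1:\sum_{Q\in\mathcal D}G(Q)^p\,h_Q^{2s-2(p-1)(s+d)}<\infty\Big\}.$$

**Proof.** Define

$$\tau(\lambda)=\sum_{Q:\ G(Q)>\lambda h_Q^{2s+2d}}h_Q^{2s}G(Q),$$

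and let $r_n$ be the least $r>0$ with $\tau(n^2r^2)\le r^2$. We first show that $\rho_n\asymp r_n$.

Changing each $J_Q$ by a factor bounded above and below changes $\rho_n$ by at most a constant factor. Only cubes meeting $\mathcal I$ matter. We may therefore take $J_Q=\min\{nh_Q^d,\,n^2h_Q^{2s+2d}\}$, which gives $\rho_n\ge r_n$.

Let $h_1$ be the smallest dyadic side with $nh_1^{2s+d}\ge1$, and put $\rho^2=2^{2s+d}r_n^2$. A bad cube of side at least $h_1$ would contain a cube $Q$ of side $h_1$ with

$$G(Q)>\rho^2nh_1^d\ge n^2r_n^2h_1^{2s+2d}.$$

This cube alone would contribute more than $\rho^2$ to $\tau(n^2r_n^2)$, which is impossible. Hence $S(\rho)\le\tau(n^2\rho^2)\le\rho^2$, and $\rho_n\le\rho$.

To prove (a), suppose first that $G$ has a density $g\in L_{p_0}$, with dyadic maximal function $g^*$. Each cube containing $x$ that is counted in $\tau(\lambda)$ has $h_Q^{2s+d}<g^*(x)/\lambda$. By Doob's inequality,

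$$\tau(\lambda)\le C\int(g^*/\lambda)^{p_0-1}g\,dx\le C\lambda^{1-p_0}.$$

This gives $r_n\le Cn^{1/p_0-1}=C\epsilon_n$.

For general $G$, let $g_j$ equal $G(R)/h_R^d$ on each dyadic cube $R$ of side $2^{-j}$. Fix $j$ and let $\lambda$ be large. Divide each such $R$ of positive mass into cubes of the largest dyadic side $h$ satisfying $\lambda h^{2s+d}\le G(R)/(2h_R^d)$. The subcubes not counted in $\tau(\lambda)$ have total mass at most $G(R)/2$. Therefore

$$\tau(\lambda)\ge c\lambda^{1-p_0}\int g_j^{p_0}dx,$$

with $c$ independent of $j$.

If $r_n\le M\epsilon_n$ for infinitely many $n$, take $\lambda=n^2M^2\epsilon_n^2$ to obtain $c\int g_j^{p_0}dx\le M^{2p_0}$ for every $j$. The case $j=0$ shows that $\liminf r_n/\epsilon_n>0$. Moreover, a subsequence of $g_j$ converges weakly in $L_{p_0}$, and its limit is a density of $G$. This proves (a).

For (b), observe that $\tau$ is the tail function of $Q\mapsto G(Q)h_Q^{-2s-2d}$ under the finite measure on $\mathcal D$ with weights $h_Q^{2s}G(Q)$. The series defining $p_*$ is its moment of order $p-1$. If that moment is finite, then $\tau(\lambda)\le C\lambda^{1-p}$, and so $r_n\le Cn^{1/p-1}$.

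Conversely, suppose $p>1$ and $r_n\le n^{1/p-1}$ for all large $n$. Then $\tau(\lambda)\le\lambda^{1-p}$ at $\lambda=n^{2/p}$. By monotonicity, $\tau(\lambda)=O(\lambda^{1-p})$. All nonnegative moments of order below $p-1$ are then finite, so $p_*\ge p$. □

**Remark 5.1** *Bounded densities.* Let $s\le1$, let $\nu$ be uniform on $[-2,3]^d$, and let $G$ have a bounded density, as it does in Koul and Ni (2004). Then the classical rate holds for every compact $\mathcal I$, even if $t=0$.

Indeed, $G(Q)\le C\nu(Q^\circ)$, so a bad cube satisfies $n\rho^2\min\{1,nh_Q^{2s+d}\}<C$. When $\rho$ is a large multiple of $\epsilon_n$, this forces $h_Q^s\le\epsilon_n$, and hence $S(\rho)\le\rho^2$. The reverse bound follows from Corollary 5.2, since $\rho_n$ is nonincreasing in $t$.

**Example 5.1** *Observations outside $\mathcal I$ improve the rate.* Let $d=3$, $s=1$, $t=0$ and $m\equiv0$, and let $\nu$ be uniform on $[-2,3]^3$. Take

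$$\mathcal I=\{x\in[0,1/2]^3:\ x_3\le x_2^2\},$$

and let $G$ be uniform on its edge $x_2=x_3=0$. Lemma 5.1 applies with $(d_0,d_1,d_2)=(1,3,4)$. By Theorems 3.1 and 4.1, the minimax rate is $n^{-1/5}$.

Now consider tests that discard all observations with $X_i\notin\mathcal I$. Their error probabilities do not change if the mass of $\nu$ outside $\mathcal I$ is moved to one distant point. For that design, $(d_0,d_1,d_2)=(1,4,4)$. By Theorem 3.1, all such tests need a separation of order at least $n^{-2/11}$. They lose a power of $n$, although the null hypothesis asks only that the regression function be bounded where the discarded observations lie.
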